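# The Price of Frozen Coefficients: How Many Factors Lifelong Policy Learning Needs to Avoid Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored lifelong learner represents each policy as a shared dictionary times a vector of task-specific coefficients. It freezes the coefficients when a task ends and goes on retraining the dictionary. We ask how large the dictionary must be if no task is ever to be forgotten. Suppose that $T$ tasks are drawn i.i.d., that their returns are Lipschitz in $d$ policy parameters, and that $k$ factors would suffice in hindsight. We give a learner that keeps every past task within $\varepsilon$ of its target return at all times, using
$$O\big(k\,(k\log(1/\varepsilon)+\log\min\{d,T\})\log T\big)$$
factors in expectation. We also prove that, once $d$ and $T$ are polynomially large, every learner needs $k^2\log(1/\varepsilon)\log T$ factors, up to the cube of the logarithm of this quantity. The upper bound requires no concavity and extends to any architecture with shared and task-specific parameters. If the tasks are not i.i.d., or if old factors cannot be retrained, the number of factors can be polynomial in $T$ even for $k=2$.

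## 1 Introduction

An agent that meets many related control problems should not have to store an unrelated policy for each one. Factored methods avoid this by writing the parameters for task $t$ as $\theta^{(t)}=Ls^{(t)}$, where the dictionary $L$ is common to all tasks (Ruvolo and Eaton, 2013; Bou Ammar et al., 2014). The LPG-FTW algorithm of Mendez, Wang and Eaton (2020) trains $s^{(t)}$ while task $t$ is available, freezes it, and afterwards changes only $L$. In their experiments, this nearly eliminates forgetting.

Their problem statement allows the agent to be tested on any earlier task at any time. Their theory addresses a weaker goal: convergence to stationary points of a second-order approximation to the average return. This leaves open whether frozen coefficients can protect every task under its true return, and how many factors that takes.

The difficulty is that a task usually has many good policies. Which of them belongs to the right dictionary may become clear only after its coefficients are frozen.

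We show that every task can be protected, at a quantifiable price. If $k$ factors suffice in hindsight, then about
$$k^2\log(1/\varepsilon)\log T$$
factors are sufficient (Theorem 2) and necessary (Theorem 3). The upper bound follows from a general statement. For any architecture with $b$-bit task codes, $O((b+\log T)\log T)$ copies of the shared parameters prevent all forgetting on i.i.d. tasks, however large the shared model is (Theorem 1). Two features of the LPG-FTW setting, i.i.d. tasks and a retrainable dictionary, are each indispensable (Proposition 1).

These results concern model size. Our learner evaluates returns exactly on a bounded buffer of tasks and uses a batch multi-task solver. The lower bounds allow unlimited data, memory and computation.

## 2 Related work

Guarantees for lifelong representation learning fall into two groups.

The first group adds features when the current ones fail. Balcan et al. (2015) and Cao et al. (2022) show that nearly $k$ linear features suffice when prediction error is comparable to the angle between parameter vectors. That assumption makes the solution of each task essentially unique. Wang et al. (2025) treat general function classes, but each predictor uses the representation that was current when it was learned. Their bound on the number of representations depends on an eluder-type dimension of the class.

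The second group retrains one representation under frozen heads. Peng and Risteski (2022) give an algorithm for linear features with well-conditioned inputs. They also prove that learning without enlarging the model is impossible for general nonlinear features. Our results quantify the enlargement needed to overcome this obstruction for i.i.d. tasks.

Other lower bounds restrict memory or computation (Knoblauch et al., 2020; Chen et al., 2022; Xu, 2026). Ours arise solely from the commitment to coefficients.

Our upper bound draws on online selection. Rubinstein (2016) handles downward-closed constraints with two devices: a shrinking sample analyzed by a union bound over the algorithm's choices, and a potential measuring how likely past commitments are to be extendable. The two tests in Section 5.1 adapt these ideas. His algorithms collect a fraction of the optimum, whereas every task must be served here.

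The nearest analogue of Theorem 1 that we know is due to Yoneda and Yoneda (2026), who color $\chi$-colorable graphs in random order with $O(\chi^3\log^2\chi\log^4 n)$ colors. Colors play the role of our codes. A polynomial dependence on their number would be exponential in $k$, while our overhead is logarithmic in their number.

## 3 Factored policies

A task is a Markov decision process together with a policy class parameterized by $\theta\in\mathbb R^d$. We use only its expected return $J(\theta)$ and a target value $\bar J$. For example, the target may be the optimal return minus a tolerance.

A factored model with $K$ factors consists of a dictionary $L\in\mathbb R^{d\times K}$ and a coefficient vector $s^{(t)}\in\mathbb R^K$ for each task. Vector norms are Euclidean, matrix norms are operator norms, and $\log$ has base two.

## 4 The lifelong learning problem

At time $t$ the learner receives $(J^{(t)},\bar J^{(t)})$. It outputs a dictionary $L_t$ with $K_t\ge K_{t-1}$ columns and a vector $s^{(t)}\in\mathbb R^{K_t}$. Earlier coefficient vectors are padded with zeros and otherwise never change. The learner is *$\varepsilon$-successful at time $T$* if
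$$J^{(t)}(L_Ts^{(t)})\ge \bar J^{(t)}-\varepsilon\qquad\text{for all }t\le T.$$

We make three assumptions.

- **A.** The tasks are drawn i.i.d. from an unknown distribution.
- **B.** Each $J^{(t)}$ is 1-Lipschitz.
- **C.** There is an unknown $L^*\in\mathbb R^{d\times k}$ with $\|L^*\|\le1$ such that, almost surely, $\max_{\|s\|\le1}J^{(t)}(L^*s)\ge\bar J^{(t)}$.

Other Lipschitz constants and norm bounds only rescale $\varepsilon$.

**General architectures.** Let $\mathcal L$ be a set of at most $2^H$ shared parameter values and $\mathcal S$ a set of at most $2^b$ task codes, for integers $H\ge2$ and $b\ge1$. Identify a task with the set $Z\subseteq\mathcal L\times\mathcal S$ of pairs that solve it. We say that $L$ *fits* $Z$ if $(L,s)\in Z$ for some $s$. A task distribution is *realizable* if some $L^*\in\mathcal L$ fits almost every task.

In this setting the learner maintains several *copies*, each an element of $\mathcal L$ that it may rewrite. Each task receives a permanent label consisting of a copy index and a code. The learner *never forgets* if, at all times, every past task is solved by its code together with the current value of its copy.

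## 5 Lifelong learning with a cascade of dictionaries

Each trainable copy has a *record*, the list of (task, code) pairs assigned to it. A record $a$ is *compatible* with a collection of tasks if some $L\in\mathcal L$ satisfies both of the following conditions:

- $(L,s)\in Z$ for every $(Z,s)$ in $a$;
- $L$ fits every task in the collection.

Thus the codes in the record are fixed, and those for the collection are free. A *batch solver* finds such an $L$ with the free codes, or reports that none exists.

The algorithm uses earlier tasks as a reference for choosing codes that leave room for future tasks. A heavily loaded record may still have to reject many tasks, but a lightly loaded one rejects few. We therefore arrange records in a cascade of decreasing capacities.

> **Algorithm 1 (Cascade).** Give task 1 a private copy. For $n=1,2,4,\dots$, process the *epoch* of tasks $n+1,\dots,2n$ as follows.
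>
> 1. Let the *reference tasks* $X_1,\dots,X_n$ be the first $n$ tasks. Set
> $$\lambda=\lceil\ln(16n^22^b)\rceil,\qquad \tau=\lfloor n/(640\lambda)\rfloor,\qquad \ell=1+\log n .$$
> 2. If $\tau=0$, give every task of the epoch a private copy and skip the remaining steps.
> 3. Open an empty record at each level $1,\dots,\ell$. Divide the epoch into consecutive *slots* of $\tau$ tasks, the last possibly shorter.
> 4. When $Z$ arrives, find the highest level $j$ whose record has fewer than $2^j$ entries and accepts $Z$. Append $Z$ with the code supplied by the acceptance test, and refit that copy to its record. If there is no such level, give $Z$ a private copy.
> 5. After each slot, renew the records as prescribed by the test. After the epoch, close all records. A closed record's copy is frozen.

### 5.1 Acceptance tests

**Replay test.** A record $a$ accepts the $u$-th task $Z$ of a slot if $a$ is compatible with
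$$\{X_1,\dots,X_{n-8\lambda u},Z\}.$$
The code is the one returned for $Z$ by the batch solver. After each slot, all records are closed and replaced by empty ones.

The reference shrinks on purpose. A record can overfit the tasks used to choose its codes, and each discarded reference task acts as a validation example.

**Counting test.** Write $X_S=\{X_i:i\in S\}$ and define
$$\mathcal F(a)=\{S\subseteq[n]: a\text{ is compatible with }X_S\},$$
$$\mathcal F(a;Z)=\{S\subseteq[n]: a\text{ is compatible with }X_S\cup\{Z\}\}.$$
The record accepts $Z$ if $|\mathcal F(a;Z)|\ge|\mathcal F(a)|/16$. The code $s$ is chosen to maximize $|\mathcal F(a+(Z,s))|$. After each slot, the top record is closed, every other record moves up one level, and an empty record is opened at level 1.

Since $\mathcal F(a;Z)=\bigcup_s\mathcal F(a+(Z,s))$, a record built from $g$ acceptances satisfies
$$|\mathcal F(a)|\ge 2^n(16\cdot2^b)^{-g}\ge 2^ne^{-g\lambda}>0. \tag{1}$$
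Hence its copy can always be refitted. This test is more expensive, but it does not use up the reference, so one copy can serve at every level in turn.

### 5.2 Bounded memory

Algorithm 1 stores all past tasks. A wrapper removes this requirement.

> **Algorithm 2 (Filtered cascade).** Maintain a list of frozen copies called *filters*, initially empty.
>
> 1. If a filter fits the arriving task, label the task with that copy and a suitable code, and discard the task.
> 2. Otherwise pass the task to the current run of Algorithm 1.
> 3. When the run has received $2H^2$ tasks, add a filter that fits all of them. Freeze the run's copies, erase its tasks, and start a new run.

### 5.3 Connections to LPG-FTW

For factored policies, a copy is a $d\times k$ dictionary. Placing the copies side by side gives a single dictionary with frozen $k$-sparse coefficients, which is the format used by LPG-FTW. Step 1 of Algorithm 2 is a search over $k$ coefficients in a fixed dictionary. In expectation, all but $O(H^2\log T)$ tasks need nothing more.

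There are three differences. The dictionary grows, as Mendez et al. (2020) suggest for non-stationary environments. Refitting uses true returns. Finally, new coefficients are checked against reference tasks whose own coefficients are treated as free.

### 5.4 Theoretical guarantees

We show that 1) a record's rejections are bounded in proportion to its capacity, 2) few tasks fall through the cascade, and 3) few copies are therefore needed. Appendix A contains the full proofs. Tasks are i.i.d. and realizable throughout.

Fix a slot. Let $p_{u,j}$ be the probability, given all earlier tasks, that the test of the level-$j$ record rejects the slot's $u$-th task. This is defined whether or not the record is full or the task reaches that level.

**Lemma 1.** *For either test, with probability at least $1-1/n$, every level $j$ satisfies $\sum_u p_{u,j}\le 2^j/8$.*

*Proof sketch.* A fixed record that often rejects fresh tasks is exponentially unlikely to agree well with the reference. Each entry has at most $n2^b$ possible descriptions, so a union bound covers all records. ∎

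**Lemma 2.** *The expected number of private copies created in a slot is at most 3.*

*Proof sketch.* The rejections at one level are absorbed by the free capacity below it, except with doubly exponentially small probability. ∎

**Theorem 1.** *Let $T\ge2$ and $m=\log\min\{T,H\}$. Algorithm 2 is deterministic, does not need to know $T$, stores at most $2H^2$ tasks, and almost surely never forgets. Its expected number of copies after $T$ tasks is*

1. *$O((b+m)\log T)$ with the counting test;*
2. *$O((b+m)\,m\log T)$ with the replay test, which makes $O(m)$ batch solver calls per task.*

Discretizing dictionaries and coefficients gives the result for factored policies.

**Theorem 2.** *Under Assumptions A–C and for $0<\varepsilon\le1/2$, there is a learner that is almost surely $\varepsilon$-successful at all times, uses $k$-sparse coefficients, and satisfies, for every $T\ge2$,*
$$\mathbb E K_T=O\big(k\,(k\log(1/\varepsilon)+\log\min\{d,T\})\log T\big).$$

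## 6 Lower bounds

The learners in this section may be randomized, may remember every task, and may use dictionaries and coefficients of any magnitude. Appendix B contains the full proofs.

**Theorem 3.** *There are absolute constants $c,M_0>0$ with the following property. Let $k\ge2$, $0<\varepsilon\le1/256$, and*
$$M=\lceil k^2\log(1/\varepsilon)\log T\rceil .$$
*Suppose that $M\ge M_0$ and $d,T\ge M^{20}$. For every learner there is a distribution satisfying Assumptions A–C on which, with probability at least $0.9$, the learner either is not $\varepsilon$-successful at time $T$ or has*
$$K_T\ge cM/\log^3M .$$

*Proof sketch.* Each task reveals $O(\log M)$ bits about the hidden dictionary. Choosing its coefficients commits the learner to order $k\log(1/\varepsilon)$ bits. Commitments therefore exhaust candidate dictionaries faster than tasks identify the right one. Each heavily used candidate occupies nearly $k$ dimensions. Progressively rarer task types repeat this effect about $\log T/\log M$ times. ∎

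Within this range, Theorems 2 and 3 agree up to a factor $O(\log^3M)$ whenever $\min\{d,T\}\le(1/\varepsilon)^{O(k)}$. Taking $d=M^{20}$ also shows that the term $b\log T$ in Theorem 1 is optimal up to a factor polylogarithmic in $b\log T$.

For constant $k$ and $\varepsilon$, Theorem 2 gives $O(\log^2T)$ factors in every dimension. Both i.i.d. arrivals and retraining are needed for this.

**Proposition 1.** *Let $k=2$ and $\varepsilon=1/256$, let $T$ be sufficiently large, and let $d\ge T^{40}$. In each case below, the learner with probability at least $0.9$ either is not $\varepsilon$-successful at time $T$ or uses the stated number of factors.*

1. *For any learner, on some fixed task sequence satisfying B and C: $K_T\ge T^{1/9}$.*
2. *For any learner that never alters an existing column, on some distribution satisfying A–C: $K_T\ge T$.*

## Conclusion

For i.i.d. tasks, frozen coefficients are compatible with never forgetting, whatever the architecture. The shared model must be replicated roughly (code length) × (logarithm of the lifetime) times. For factored policies this turns $k$ factors into about $k^2\log(1/\varepsilon)\log T$.

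We have not bounded the number of trajectories or the running time. The batch problem can be intractable, and the counting test enumerates subsets. Nor do the upper bounds apply to LPG-FTW itself. Two questions remain open: whether the additive term $\log\min\{d,T\}$ can be removed, and whether concave returns permit a smaller dependence on $k$ while keeping the other factors logarithmic.

## Appendix A: Proofs of theoretical guarantees

We begin with an estimate for the counting test. It combines a PAC-Bayesian change of measure (McAllester, 1999) with the entropy argument of Impagliazzo et al. (2014).

**Lemma 3.** *Fix a record $a$ and a number $\Lambda>0$, and draw $X_1,\dots,X_n$ i.i.d. With probability at least $1-e^{-\Lambda}$, the following holds: if $|\mathcal F(a)|\ge2^ne^{-\Lambda}$, then the counting test rejects a fresh task with probability at most $80\Lambda/n$.*

*Proof.* For $S,S'\subseteq[n]$, call a task $Z$ *blocked* if $a$ is compatible with neither $X_S\cup\{Z\}$ nor $X_{S'}\cup\{Z\}$. Define three quantities depending on $(S,S')$:

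- $q$, the probability that a fresh task is blocked;
- $w=n-|S\cup S'|$;
- $Y$, the number of $i\notin S\cup S'$ for which $X_i$ is blocked.

Given $X_{S\cup S'}$, the variable $Y$ is binomial with parameters $w$ and $q$. Since $1-1/e\ge1/2$, we have $\mathbb E e^{wq/2-Y}\le1$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
$$4^{-n}\sum_{S,S'}e^{wq/2-Y}\le e^\Lambda .$$

Fix reference tasks for which this holds and for which $\mathcal F=\mathcal F(a)$ has size at least $2^ne^{-\Lambda}$. From now on, expectations are over independent uniform $S,S'\in\mathcal F$. Then $\mathbb Ee^{wq/2-Y}\le e^{3\Lambda}$, and Jensen's inequality gives
$$\mathbb E[wq]\le 6\Lambda+2\,\mathbb EY. \tag{2}$$

Put $\pi_i=\Pr(i\in S)$. The family $\mathcal F$ is closed under taking subsets. Deleting $i$ is therefore a bijection from $\{S\in\mathcal F:i\in S\}$ onto $\{S\in\mathcal F:i\notin S,\ S\cup\{i\}\in\mathcal F\}$. It follows that
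$$\Pr(i\notin S,\ S\cup\{i\}\notin\mathcal F)=1-2\pi_i .$$
In particular $\pi_i\le1/2$, and independence gives $\mathbb EY=\sum_i(1-2\pi_i)^2$.

A Bernoulli variable with mean $\pi$ has entropy at most $\ln2-(1-2\pi)^2/2$. By subadditivity of entropy,
$$n\ln2-\Lambda\le\ln|\mathcal F|\le n\ln 2-\tfrac12\,\mathbb EY .$$
Thus $\mathbb EY\le2\Lambda$, and (2) gives $\mathbb E[wq]\le10\Lambda$.

Finally, $\mathbb Ew=\sum_i(1-\pi_i)^2\ge n/4$. If the test rejects $Z$, each of $S,S'$ belongs to $\mathcal F(a;Z)$ with probability less than $1/16$. For such a task,
$$\mathbb E\big[w\,\mathbf 1\{Z\text{ is blocked}\}\big]\ge n/4-n/8=n/8 .$$
Averaging over $Z$ yields $(n/8)\Pr(Z\text{ is rejected})\le\mathbb E[wq]\le10\Lambda$. ∎

**Proof of Lemma 1.** *Counting test.* Condition on the tasks of the epoch, which are independent of the reference. They can form at most $(n2^b)^g$ records with $g$ entries. Apply Lemma 3 to each with $\Lambda=g\lambda$. The total failure probability is at most
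$$\sum_{g\ge1}(n2^be^{-\lambda})^g\le\sum_{g\ge1}(16n)^{-g}\le1/n. \tag{3}$$
The records actually built satisfy (1), and an empty record rejects nothing. Outside the failure event, therefore, $p_{u,j}\le80\cdot2^j\lambda/n$. Summing over at most $n/(640\lambda)$ tasks proves the claim.

*Replay test.* Condition on the tasks of the slot. A *history* at level $j$ specifies which of them enter the record, and with which codes. It has at most $2^j$ entries, so there are at most $(\tau2^b+1)^{2^j}\le(n2^b)^{2^j}$ histories.

Fix a history, and let $a_u$ be its record just before the $u$-th task. For each $u$ and each $i$ with $n-8\lambda u<i\le n-8\lambda(u-1)$, set
$$I_i=\mathbf 1\{a_u\text{ is compatible with }X_1,\dots,X_i\},\qquad q_i=\Pr(I_i=0\mid X_1,\dots,X_{i-1}).$$
Reveal the reference tasks in increasing order. Since $(1-q)e^q\le1$, we obtain $\mathbb E\prod_iI_ie^{q_i}\le1$. Hence
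$$\Pr\Big(\text{all }I_i=1\ \text{ and }\ \sum_iq_i>2^j\lambda\Big)\le e^{-2^j\lambda}.$$
By (3), with probability at least $1-1/n$ this event occurs for no history at any level.

Now consider the history that actually occurs. Its record $a_u$ is compatible with $X_1,\dots,X_{n-8\lambda(u-1)}$. This follows from realizability if $a_u$ is empty, and from its last acceptance otherwise. Thus all $I_i=1$.

Moreover, $q_i$ is the probability that $a_u$ is incompatible with $X_1,\dots,X_{i-1}$ together with a fresh task. Since $i-1\ge n-8\lambda u$, we have $q_i\ge p_{u,j}$. Therefore $8\lambda\sum_up_{u,j}\le\sum_iq_i\le2^j\lambda$. ∎

**Proof of Lemma 2.** Let $R_j$ count the tasks of the slot that the level-$j$ test would reject. Let $A_j$ count the tasks not placed above level $j$. Then $A_0$ is the number of private copies, and $A_\ell\le n\le2^\ell-1$.

Level $j$ begins the slot with at least $2^{j-1}$ free places. If it never fills, it passes down at most $R_j$ tasks. If it fills, it passes down at most $A_j-2^{j-1}$. Hence $A_{j-1}\le\max\{R_j,A_j-2^{j-1}\}$. Iterating,
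$$A_0\le\max_{1\le j\le\ell}\,(R_j-2^{j-1}+1)\le\sum_{j=1}^{\ell}\exp(R_j-2^{j-1}).$$

Since $1+(e-1)p\le e^{2p}$, successive conditioning gives $\mathbb E\exp(R_j-2\sum_up_{u,j})\le1$. Let $G$ be the event of Lemma 1. Then
$$\mathbb E[A_0\mathbf 1_G]\le\sum_{j\ge1}\exp(2^{j-2}-2^{j-1})<2 .$$
The complement of $G$ contributes at most $\tau/n\le1$. ∎

**Proof of Theorem 1.** Both tests keep every record satisfiable, and a copy is rewritten only to a value that solves its entire record. Hence no task is forgotten. The bounds on stored tasks and solver calls follow directly from the algorithms.

*Algorithm 1.* An epoch with $\tau=0$ creates fewer than $640\lambda$ copies. Any other epoch has at most $1280\lambda$ slots. By Lemma 2, it creates in expectation $O(\ell+\lambda)$ copies with the counting test and $O(\ell\lambda)$ with the replay test. On $t\ge2$ tasks, the expected totals are therefore
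$$O((b+\log t)\log t)\qquad\text{and}\qquad O((b+\log t)\log^2t), \tag{4}$$
respectively. If $T\le H$, Algorithm 2 is still in its first run, and the theorem follows.

*Algorithm 2.* Suppose that $T>H$, and extend the task stream indefinitely. Let $\mu_i$ be the probability mass of tasks fitted by none of the first $i$ filters, with $\mu_0=1$. If this mass reaches zero, set all later values to zero.

Given the past at the start of a run, the tasks passed to it are i.i.d. from the distribution conditioned on failing the existing filters. This distribution is realizable. The passed tasks are also independent of their arrival times.

We use the Occam argument (Blumer et al., 1987). A fixed $L$ that fails to fit more than a fraction $x$ of the conditional distribution fits all $2H^2$ tasks with probability at most $e^{-2H^2x}$. A union bound over $\mathcal L$ shows that the new filter's expected failure rate is at most
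$$\int_0^\infty\min\{1,2^He^{-2H^2x}\}\,dx=\frac{H\ln2+1}{2H^2}\le\frac1H .$$
Thus $\mathbb E\mu_i\le H^{-i}$, and run $i+1$ receives a task by time $T$ with probability at most $\min\{1,TH^{-i}\}$. The expected number of runs that receive a task by time $T$ is therefore at most
$$\frac{\log T}{\log H}+3\le\frac{4\log T}{\log H}.$$

Conditioning on a run starting by time $T$ does not change the law of its tasks. Its expected cost, even if completed, is at most one filter plus (4) at $t=2H^2$. Multiplying the two estimates proves both bounds. ∎

**Proof of Theorem 2.** Let $\mathcal S$ be an $\varepsilon/2$-net of the unit ball of $\mathbb R^k$. Let $\mathcal L$ be an $\varepsilon/2$-net of the operator-norm unit ball of $\mathbb R^{d\times k}$. The volume bound for nets allows $b=\lceil k\log(5/\varepsilon)\rceil$ and $H=db$. Represent a task by
$$Z=\{(L,s)\in\mathcal L\times\mathcal S:J(Ls)\ge\bar J-\varepsilon\}.$$
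Rounding $L^*$ and a coefficient vector in the unit ball moves their product by at most $\varepsilon$. By Assumptions B and C, the resulting distribution is realizable.

Run Algorithm 2 with the counting test and concatenate its copies, each of which contributes $k$ columns. Since $m\le\log\min\{d,T\}+\log b$, Theorem 1 gives the bound. ∎

## Appendix B: Proofs of lower bounds

Let $k\ge2$, $\varepsilon\le1/256$ and $\kappa=k\log(1/\varepsilon)$. Let $M\ge k\kappa$ be an integer larger than a suitable absolute constant. Set
$$h=\lceil\log(6M)\rceil,\quad p=2^{-h},\quad r=\lfloor\kappa/4\rfloor,\quad g=M^5,\quad w=M^6,\quad N=M^7,\quad y=M^8 .$$

Put $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$. Choose an $8\varepsilon$-separated set $\mathcal C$ of $2^r$ points in the ball of radius $1/2$ in $\mathbb R^{k_2}$. This is possible because a maximal separated set has at least $(16\varepsilon)^{-k_2}\ge\varepsilon^{-k/4}$ points.

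We use the following Chernoff bound (Mitzenmacher and Upfal, 2005, Theorem 4.4). For a binomial variable $Y$,
$$\Pr(Y\ge x)\le2^{-x}\qquad\text{whenever }x\ge6\,\mathbb EY. \tag{5}$$

### B.1 A single candidate cannot serve many tasks

Let $\Xi$ be a set of size $2^{2hN}$. A *table with secret* $\xi^*\in\Xi$ consists of two independent objects:

- a set $\Pi\subseteq\Xi$ containing $\xi^*$ and, independently, each other element with probability $p$;
- a uniformly random function $\psi:\Xi\to\mathcal C$.

Draw $\xi^*$ uniformly and then draw $N$ independent tables $(\Pi_t,\psi_t)$ with that secret. Divide them into $M$ consecutive blocks of $w$ tables.

An *assignment* on a block is a map $\varphi$ from a subset of its indices to $\mathcal C$. We write $|\varphi|$ for the size of that subset. An element $\xi$ *satisfies* $\varphi$ if $\xi\in\Pi_t$ and $\psi_t(\xi)=\varphi(t)$ throughout the domain of $\varphi$. Each block has at most $(2^r+1)^w\le2^N$ assignments.

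**Lemma 4.** *Suppose that a randomized observer sees the tables in order and, after each block, lists at most $2^{M^3}$ assignments on that block. With probability at least $1-2^{-M}$, whenever some $\xi$ satisfies listed assignments $\varphi_1,\dots,\varphi_M$, one from each block,*
$$\sum_i|\varphi_i|\le\begin{cases}N/M&\text{if }\xi=\xi^*,\\ 5hN/r&\text{if }\xi\ne\xi^*.\end{cases}$$

*Proof.* Fix the observer's random choices.

*The secret.* Let $V=\bigcap_t\Pi_t$. Given all the tables, $\xi^*$ is uniform on $V$. The size $|V|$ is one plus a binomial variable with parameters $|\Xi|-1$ and $p^N$, so
$$\mathbb E\frac1{|V|}\le\frac1{|\Xi|p^N}=2^{-hN}. \tag{6}$$
Hence $|V|\ge2^gy$ except with probability $y2^{g-hN}$.

Condition on sets $\Pi_t$ for which this holds. For a fixed assignment of size at least $g$, the number of elements of $V$ satisfying it is binomial with mean at most $2^{-g}|V|$. By (5), all these numbers are at most $6\cdot2^{-g}|V|$, except with probability $M2^{N-y}$.

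In that case, the listed assignments of size at least $g$ together cover at most a fraction $6M2^{M^3-g}$ of $V$. Except with this additional probability, $\xi^*$ satisfies none of them. The sum in the lemma is then at most $Mg=N/M$.

*Other elements.* Condition on $\xi^*$. Pad the lists to equal length with empty assignments, and fix one position in each list. There are $2^{M^4}$ such choices. Let $\varphi_i$ be the assignment at the chosen position of list $i$, and let $V_i$ be the set of $\xi\ne\xi^*$ satisfying $\varphi_1,\dots,\varphi_i$.

The set $V_{i-1}$ is determined before block $i$. Apply (5) to every possible assignment on that block. Except with probability $2^{N-y}$,
$$|V_i|\le\max\{8\,|V_{i-1}|\,2^{-r|\varphi_i|},\ y\}. \tag{7}$$
Also $6pw\le g$. If $|V_{i-1}|\le y$, then, except with probability $y2^{-g}$, each element of $V_{i-1}$ belongs to fewer than $g$ of the sets $\Pi_t$ in block $i$. Both conclusions hold for all blocks and all choices of positions, except with probability
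$$M2^{M^4}(2^{N-y}+y2^{-g}).$$

Suppose that they hold and that $V_M\ne\emptyset$. Let $i_0$ be the first index with $|V_{i_0}|\le y$, or $M+1$ if there is none. Iterating (7) over the earlier blocks gives
$$r\sum_{i<i_0}|\varphi_i|\le2hN+3M\le3hN .$$
Block $i_0$, if it exists, contributes at most $w=N/M$. Each later block contributes less than $g$. Since $r\le M$, the total is at most $3hN/r+2N/M\le5hN/r$.

For large $M$, all the failure probabilities sum to less than $2^{-M}$. ∎

### B.2 From tables to policies

Let $1\le D\le M$ and $\Omega=\Xi^D$. Choose unit vectors $v_\omega\in\mathbb R^{d_0}$, for $\omega\in\Omega$, with
$$|\langle v_\omega,v_{\omega'}\rangle|\le M^{-4}\qquad(\omega\ne\omega').$$
By Hoeffding's inequality, normalized random sign vectors achieve this with $d_0=O(M^8\log|\Omega|)\le M^{17}$. We work in $\mathbb R^{d_0}\otimes\mathbb R^k$, which embeds in $\mathbb R^d$ whenever $d\ge M^{18}$. Additional coordinates do not help the learner, since projecting them away only reduces the distances below.

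Draw $\omega^*\in\Omega$ uniformly. A task of *type* $e\in[D]$ has a fresh table $(\Pi,\psi)$ with secret $\omega^*_e$ and an independent uniform *tag* $\sigma\in\{\pm k_1^{-1/2}\}^{k_1}$. Define
$$\mathcal P=\big\{v_\omega\otimes(\sigma/2,\ \psi(\omega_e)):\ \omega_i=\omega_i^*\text{ for }i<e,\ \ \omega_e\in\Pi\big\},$$
$$J(\theta)=-\operatorname{dist}(\theta,\mathcal P),\qquad \bar J=0 .$$
This is a one-step decision problem in which the policy plays the action $\theta$. Assumption B holds, and Assumption C holds with $L^*=v_{\omega^*}\otimes I_k$.

Call a sequence of types *orderly* if, for every $e\in[D]$, it contains $N$ tasks of type $e$ before any task of a larger type.

We need one inequality from linear algebra. Suppose that $x_1,\dots,x_n$ are unit vectors within distance $1/2$ of a subspace of dimension at most $K$, and let $P$ be the projection onto that subspace. By Cauchy–Schwarz,
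$$\frac n2\le\operatorname{tr}\Big(P\sum_ix_ix_i^\top\Big)\le\Big(K\sum_{i,j}\langle x_i,x_j\rangle^2\Big)^{1/2}. \tag{8}$$

**Lemma 5.** *Fix an orderly sequence of types. With probability at least $0.95$, any given learner either is not $\varepsilon$-successful at the end or uses*
$$K\ge\min\{M/32,\ c_1k\kappa D/\log^2M\}$$
*factors, where $c_1>0$ is an absolute constant.*

*Proof.* Select the first $N$ tasks of each type, and divide those of each type into $M$ blocks. There are at most $M^8$ selected tasks. By Hoeffding's inequality, except with probability $2M^{-4}$, their tags satisfy
$$\langle\sigma_t,\sigma_{t'}\rangle^2\le\frac{40\ln M}{k_1}\qquad(t\ne t'). \tag{9}$$

*Step 1: coefficients determine short lists.* If the learner has more than $M$ factors at the end of a block, list only the empty assignment. Otherwise choose, among the block's coefficient vectors, a basis $s^{(t_1)},s^{(t_2)},\dots$ of their span with maximum volume. Cramer's rule gives
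$$s^{(t)}=\sum_i\beta_{ti}s^{(t_i)},\qquad|\beta_{ti}|\le1,$$
for every $t$ in the block. This basis is a barycentric spanner (Awerbuch and Kleinberg, 2008).

For each choice of points $z_1,z_2,\dots$ from a fixed $\varepsilon/M$-net of the ball of radius 2 in $\mathbb R^k$, put $\hat z_t=\sum_i\beta_{ti}z_i$. List the assignment with domain $\{t:\|\hat z_t\|>1/4\}$ that maps $t$ to the point of $\mathcal C$ nearest the last $k_2$ coordinates of $\hat z_t$. The list has at most $(5M/\varepsilon)^{kM}\le2^{M^3}$ members.

Until the last selected task of type $e$ arrives, all other tasks have smaller types. These tasks, the tags, the coordinates $\omega^*_i$ for $i<e$, and the learner's random choices are jointly independent of $\omega_e^*$ and the selected type-$e$ tables. They can therefore be treated as the randomness of the observer in Lemma 4. With probability at least $0.95$, that lemma's conclusion holds for every type and (9) holds as well.

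Assume this event. Suppose also that the learner is successful, with a final dictionary $L$ of $K\le M/32$ columns. For each selected task $t$, of type $e$, choose a point $v_\omega\otimes(\sigma_t/2,\psi_t(\omega_e))$ of its set $\mathcal P$ within distance $\varepsilon$ of $Ls^{(t)}$. We say that this $\omega$ *serves* $t$.

*Step 2: the tasks served by any $\omega$ form listed assignments.* Fix $\omega$ and a block of type $e$. Put $u_t=(v_\omega^\top\otimes I_k)Ls^{(t)}$, so that $\|u_t\|\le2$. There are two cases:

- If $\omega$ serves $t$, then $u_t$ is within $\varepsilon$ of $(\sigma_t/2,\psi_t(\omega_e))$, a vector of norm at least $1/2$.
- Otherwise, $\|u_t\|\le\varepsilon+M^{-4}$.

Take $z_i$ to be a net point nearest $u_{t_i}$. Then $\|\hat z_t-u_t\|\le\varepsilon$ throughout the block. The resulting assignment has as its domain exactly the tasks served by $\omega$, and its values are $\psi_t(\omega_e)$. Thus $\omega_e$ satisfies it.

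By Lemma 4, $\omega$ serves at most $N/M$ selected tasks of type $e$ if $\omega_e=\omega_e^*$, and at most $5hN/r$ otherwise.

*Step 3: many candidates are heavily used.* For a task $t$ served by $\omega$, let $x_t=v_\omega\otimes\sigma_t$. Project $Ls^{(t)}$ onto the tag coordinates and double it. This shows that every $x_t$ lies within $2\varepsilon$ of one common subspace of dimension at most $K$.

Apply (8) with one task for each $\omega$ that serves any. If there are $n$ such $\omega$, the sum of squared inner products is at most $n+n^2M^{-8}\le2n$. Hence
$$n\le8K\le M/4. \tag{10}$$

Call $\omega$ *heavy for $e$* if it serves more than $N/M$ selected tasks of type $e$. By (10), the other candidates together serve at most $N/4$ of those tasks. By Step 2, at least $3r/(20h)$ candidates are heavy for $e$, and each has $\omega_e\ne\omega_e^*$.

Such a candidate agrees with $\omega^*$ before coordinate $e$, by the definition of $\mathcal P$. So $e$ is the first coordinate at which it differs from $\omega^*$, and no candidate is heavy for two types.

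*Step 4: heavy candidates require many dimensions.* For each heavy candidate choose $k$ tasks that it serves. This gives $n\ge3kDr/(20h)$ vectors $x_t$. By (9) and $k\le3k_1$, their squared inner products sum to at most $n(2+120\ln M)$. Inequality (8) now gives
$$K\ge\frac{n}{4(2+120\ln M)}\ge\frac{c_1k\kappa D}{\log^2M}. \qquad ∎$$

### B.3 Completing the proofs

**Proof of Theorem 3.** Take $M=\lceil k\kappa\log T\rceil$, $Q=M^{10}$ and $D=\lfloor\log T/\log Q\rfloor-1$. Since $T\ge Q^2$,
$$1\le D\le M,\qquad D\ge\frac{\log T}{30\log M},\qquad Q^{D+1}\le T .$$
Draw types independently, with the probability of type $e$ proportional to $Q^{-e}$. For every fixed $\omega^*$, the tasks are i.i.d. and satisfy Assumptions A–C.

A task of type at least $e$ has type larger than $e$ with probability at most $1/Q$. Hence, except with probability $DN/Q\le M^{-2}$, for every $e$ the first $N$ tasks of type at least $e$ all have type $e$.

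Type $D$ has probability at least $Q^{-D}$. By Markov's inequality, its $N$-th task arrives after time $T$ with probability at most $NQ^D/T\le M^{-3}$. The first $T$ types are therefore orderly with probability at least $0.99$.

By Lemma 5, with probability at least $0.9$ the learner fails or has
$$K_T\ge\min\Big\{\frac M{32},\ \frac{c_1k\kappa\log T}{30\log^3M}\Big\}\ge\frac{cM}{\log^3M}.$$
This probability is an average over $\omega^*$, so it is attained by some fixed $\omega^*$. ∎

**Proof of Proposition 1.** *Part 1.* Take $D=M=\lfloor T^{1/8}\rfloor$. Present $N$ tasks of each type in increasing order, and fill any remaining positions with type $D$. Lemma 5 gives a bound of order $M/\log^2M$, which exceeds $T^{1/9}$ for large $T$. Averaging over the secret, tables and tags yields a fixed task sequence.

*Part 2.* Take $D=1$ and $M=100T^2$, so that $\Omega=\Xi$. Since columns never change, success at time $T$ requires each task to be solved when it arrives.

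If $K_{t-1}<T$, let $U_t$ be the set of $\xi$ for which the range of $L_{t-1}$ comes within $\varepsilon$ of $v_\xi\otimes(\sigma/2,z)$ for some tag $\sigma$ and some $z\in\mathcal C$. Otherwise let $U_t$ be empty. Applying (8) to any $8T+1$ elements, as in (10), shows that $|U_t|\le8T$.

The set $U_t$ is determined before task $t$. Given all $N\ge T$ tables, the secret is uniform on $V$. By (6), it belongs to $U_t$ with probability at most $8T2^{-hN}\le8Tp$. Some other element of $U_t$ belongs to $\Pi_t$ with probability at most $8Tp$.

Thus, with probability at least $1-16T^2p\ge0.9$, the sets $U_t$ and $\Pi_t$ are disjoint for every $t\le T$. On this event, a successful learner must add a column at every step until it has $T$ columns. Averaging over the secret yields a fixed distribution. ∎
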